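\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{Hiding Long Memory of Max-Stable Time Series:\\
A Second Phase Transition for Non-Monotone Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian time series loses its long memory under a transformation of high
Hermite rank. We ask whether this can happen to a max-stable time series $X$
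with tail dependence coefficients $\chi_t\asymp t^{-\delta}$, $0<\delta<1$.
For variances it cannot: the partial sums of $g(X_t)$ have variance
$n^{2-\delta+o(1)}$ for every bounded non-constant $g$. Nevertheless, they may
be asymptotically normal at the standard rate $\sqrt n$. Apart from two boundary
cases, this happens for some such series if and only if $\delta>1/2$ and a
Mellin transform attached to $g$ has a zero between $1/(1+\delta)$ and
$1-\delta/2$. Thus there is a second phase transition at $\delta=1/2$, beyond
which no bounded transformation hides the memory. We also give results that
need no assumption on the decay of $\chi_t$.
\end{abstract}

\section{Introduction}

The serial dependence of the extremes of a stationary max-stable time series
$X=(X_t)_{t\in\ZZ}$ is commonly summarized by the tail dependence coefficients
\[
\chi_t=\lim_{u\to\infty}\PP(X_t>u\mid X_0>u),\qquad t\in\ZZ .
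\]
They also determine its memory. By \cite[Theorem 4.3]{MORS}, $X$ is short range
dependent (SRD) in the sense of Kulik and Spodarev \cite{KS} if
$\sum_t\chi_t<\infty$, and long range dependent (LRD) otherwise. Oesting and
Rapp \cite{OR} identified this boundary as a phase transition in the sense of
\cite{Sam16}. Under SRD, they proved central limit theorems for exceedance
counts and for an estimator of $\chi_t$. Under LRD, they showed that the
variance of the exceedance count diverges in the standard normalization.

The definition in \cite{KS} is built from indicators of exceedances. For a
max-stable series, it says that all bounded \emph{monotone} transformations have
summable covariances. In this paper we ask what the other transformations see.
Let $X$ have unit Fr\'echet margins, let $g$ be bounded, measurable and not
almost everywhere constant, and put $S_n=\sum_{t=1}^n g(X_t)$. We say that $g$
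\emph{hides} the memory of an LRD series $X$ if
\begin{equation}\label{eq:clt}
\frac{S_n-\EE S_n}{\sqrt n}\stackrel{d}{\longrightarrow}\mathcal N(0,v^2)
\qquad\text{for some }v^2\in(0,\infty).
\end{equation}
Which functions can hide long memory, and how much of it?

For a Gaussian series with covariances of order $t^{-\delta}$, every function of
Hermite rank larger than $1/\delta$ obeys a central limit theorem at rate
$\sqrt n$, however small $\delta$ is \cite{BM}. In the max-stable case, the
answer is governed by the real zeros of the holomorphic function
\begin{equation}\label{eq:G}
G(z)=\EE\big[g(X_0)\,X_0^{-z}(zX_0-1)\big],\qquad \operatorname{Re}z>0 .
\end{equation}
Our main result is Theorem \ref{thm:main}. Up to two boundary cases, it states
for $\delta\in(0,1)$ that $g$ hides the memory of some max-stable series with
$\chi_t\asymp t^{-\delta}$ if and only if
\[
\delta>\frac12\qquad\text{and}\qquad G(z_0)=0\quad\text{for some }
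z_0\in\Big[\frac1{1+\delta},\,1-\frac\delta2\Big).
\]
Otherwise, for every such series, the mass that the law of $S_n$ gives to any
interval of length $O(\sqrt n)$ tends to zero. This dichotomy is invisible in
the variance of $S_n$, which is $n^{2-\delta+o(1)}$ in both cases. We also treat
arbitrary decay of $\chi_t$. If $G(3/4)G(1)\ne0$, then \eqref{eq:clt} is
equivalent to SRD for all stationary max-stable series precisely when $G$ has no
zero in $[1/2,3/4]$. For example, the number of observations in $(2,3]$ satisfies
\eqref{eq:clt} if and only if $X$ is SRD, whereas the number of observations in
$(1,2]$ satisfies it for some LRD series as well.

Earlier central limit theorems for functions of max-stable processes give
sufficient conditions within the SRD regime, through association \cite{New,OR}
or mixing \cite{DEM,KDR}. Long memory has been studied much more for linear
processes; see \cite{SOS1,SOS2} for tail estimators. The closest precedent for
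\eqref{eq:G} is the work of Surgailis \cite{Sur02,Sur04} on bounded functions of
heavy-tailed moving averages. There, Mellin-type integrals of
$x\mapsto\EE g(X_0+x)-\EE g(X_0)$ appear as coefficients of a stable limit.
Poisson chaos expansions, on which we rely, have been used for limit theorems of
Breuer--Major or Dobrushin--Major type in \cite{KW,Sur24}. These papers derive
limit laws in specified models. Our necessary conditions hold for all max-stable
series with a given decay of $\chi_t$, and we are not aware of an earlier result
of this kind.

Section \ref{sec:prelim} collects the notation and the chaos expansion of $S_n$.
Section \ref{sec:var} deals with the variance, and Section \ref{sec:clt} gives
sufficient conditions for \eqref{eq:clt}. The necessary conditions and the main
theorem follow in Section \ref{sec:phase}. Two auxiliary lemmas and the longer
proofs are deferred to the appendices.

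\section{Max-Stable Time Series and Their Transformations}\label{sec:prelim}

Throughout, $X$ is stationary and max-stable with marginal distribution function
$F(x)=e^{-1/x}$, where $F(0)=0$ and $F(\infty)=1$. Other margins can be absorbed
into $g$. After an affine change we may assume $0\le g\le1$. The letters $c$ and
$C$ denote positive constants whose values may change.

By de Haan's representation \cite{dH}, $X_t=\max_{f\in\eta}f_t$ for a Poisson
process $\eta$ on $[0,\infty)^\ZZ\setminus\{0\}$, whose points we call atoms. Its
intensity $\mu$ is the image of $r^{-2}\dd r\otimes\PP_W$ under
$(r,W)\mapsto rW$, where $W$ is a nonnegative process with $\EE W_t=1$. The
measure $\mu$ is homogeneous of order $-1$ and invariant under the shifts
$(\tau^jf)_t=f_{t-j}$. Moreover,
\[
\mu(f_t>x)=1/x,\qquad \mu(f_s>1,\,f_t>1)=\chi_{t-s}.
\]

The mean effect of an atom of height $x$ on $g(X_0)$ is
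\[
\psi(x)=\EE[g(X_0\vee x)-g(X_0)]=g(x)F(x)-\int_0^x g\dd F .
\]
Clearly $|\psi|\le F$, and Fubini's theorem turns \eqref{eq:G} into
\begin{equation}\label{eq:mellin}
G(z)=z\int_0^\infty\psi(x)x^{-z-1}\dd x .
\end{equation}
The function $F(x)^{-1}\int_0^xg\dd F$ has derivative $\psi F'/F^2$ a.e., so
$\psi=0$ a.e.\ would force $g$ to be a.e.\ constant. Hence $G\not\equiv0$. We
write $m(\sigma)$ for the order of the zero of $G$ at $\sigma>0$, with
$m(\sigma)=0$ if $G(\sigma)\neq0$. With $\omega=F^{1/4}$, we define for a
nonnegative sequence $f$
\[
N(f)=\sum_{t\in\ZZ}\one\{f_t>1\},\qquad
\Psi(f)=\sum_{t\in\ZZ}\psi(f_t),\qquad
\Omega(f)=\sum_{t\in\ZZ}\omega(f_t).
\]
These series converge absolutely if some power of $f$ is summable. The same sums
over $1\le t\le n$ are denoted by $N_n$, $\Psi_n$ and $\Omega_n$.

For a bounded functional $H=H(X)$, let $D_fH=H(X\vee f)-H(X)$, and let $D^k$ be
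the $k$-fold iterate of $D$. By \cite[Theorems 18.6 and 18.10]{LP},
\begin{equation}\label{eq:fock}
H=\EE H+\sum_{k\ge1}\frac1{k!}I_k(\EE D^kH),\qquad
\Var H=\sum_{k\ge1}\frac1{k!}\int(\EE D^kH)^2\dd\mu^k .
\end{equation}
Here the multiple Wiener--It\^o integrals of symmetric kernels satisfy
$\EE[I_k(h)I_l(h')]=\one\{k=l\}\,k!\int hh'\dd\mu^k$. For $H=g(X_t)$ the kernels
are
\begin{equation}\label{eq:kernel}
\EE D^k_{f^1,\dots,f^k}\,g(X_t)
=\sum_{\emptyset\ne J\subset\{1,\dots,k\}}(-1)^{k-|J|}
\psi\Big(\max_{i\in J}f^i_t\Big)
=(-1)^{k-1}\psi\Big(\min_{i\le k}f^i_t\Big),
\end{equation}
as one sees by ordering $f^1_t,\dots,f^k_t$. In particular,
$\EE D_fS_n=\Psi_n(f)$.

\begin{definition}
The series $X$ is \emph{dissipative} if $f_t\to0$ as $|t|\to\infty$ for
$\mu$-a.e.\ $f$.
\end{definition}

These are the mixed moving maxima, see \cite{DK}. Every SRD series is
dissipative, because $\int_{\{f_s>x\}}N(f/x)\dd\mu=x^{-1}\sum_t\chi_t$ for all
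$s$ and $x$.

Suppose that $X$ is dissipative. Then $\chi_t\to0$ by dominated convergence. Let
$\mu_0$ be the restriction of $\mu$ to the sequences whose first maximum is at
time $0$, so that $\mu$ is the sum of the shifts of $\mu_0$. Sorting the atoms by
the time of their first maximum exhibits $X$ as a factor of an i.i.d.\ sequence,
so $X$ is ergodic. For shift invariant $\Phi\ge0$, summing over shifts gives
\begin{equation}\label{eq:mt}
\int N\Phi\dd\mu_0=\int_{\{f_0>1\}}\Phi\dd\mu,\qquad
\iint (N\Phi)(f\wedge f')\,\mu_0(\mathrm df)\mu(\mathrm df')
=\int_{\{f_0\wedge f'_0>1\}}\Phi(f\wedge f')\dd\mu^2 .
\end{equation}
In the coordinates $f=rb$ with $\max_tb_t=1$, we have
$\mu_0=r^{-2}\dd r\otimes\Lambda(\mathrm db)$ for a finite measure $\Lambda$.
Taking $\Phi=1$ yields $\int\sum_tb_t\,\Lambda(\mathrm db)=1$. Thus $\mu$-a.e.\
$f$ is summable.

\section{Variance Growth}\label{sec:var}

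We first show that a transformation can reduce the variance by logarithmic
factors at most. Put $V_n=\sum_{s,t=1}^n\chi_{t-s}=\int N_n^2\dd\mu$.

\begin{prop}\label{prop:var}
There are constants $c,C>0$, depending only on $g$, such that for every
stationary max-stable series and all $n$,
\[
c\,\max\Big\{n,\ \frac{V_n}{(1+\log n)^{2m(1/2)}}\Big\}\le\Var S_n\le C\,V_n .
\]
In particular, $\Var S_n=n^{2-\delta+o(1)}$ if $\chi_t\asymp t^{-\delta}$ with
$\delta\in(0,1)$.
\end{prop}

\begin{proof}
The upper bound follows from \eqref{eq:fock}, \eqref{eq:kernel} and Lemma
\ref{lem:cov} with $j=1$ and $x=y=\infty$. For the lower bound, keep the term
$k=1$ in \eqref{eq:fock} and apply Lemma \ref{lem:mellin}(a) with $\sigma=1/2$
to $b=(W_1,\dots,W_n)$. This gives
\[
\Var S_n\ge\int\Psi_n^2\dd\mu
\ge c\int\frac{N_n^2}{(1+\log_+N_n)^{2m(1/2)}}\dd\mu .
\]
The integrand is at least $N_n^2(1+\log n)^{-2m(1/2)}$. It is also at least
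$cN_n$, and $\int N_n\dd\mu=n$.
\end{proof}

\section{Asymptotic Normality With and Without Short Memory}\label{sec:clt}

In spite of Proposition \ref{prop:var}, the standard central limit theorem can
hold under LRD. This is part (b) of the next theorem. Part (a) is the expected
direction; for monotone $g$, it follows from Newman's theorem \cite{New}.

\begin{thm}\label{thm:clt}
\begin{enumerate}[(a)]
\item If $X$ is SRD, then \eqref{eq:clt} holds.
\item Let $G(z_0)=0$ for some $z_0\in[1/2,3/4)$. Let $\beta\in(1,1/z_0]$ be such
that $\delta:=1-\beta(2z_0-1)>1/2$. Then there is a dissipative max-stable series
with $\chi_t\sim Ct^{-\delta}$ for which \eqref{eq:clt} holds.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

\begin{rem}\label{rem:beta}
Since $z_0<3/4$, every $\beta>1$ close to $1$ is admissible in (b). Since
$\delta\le1$, the resulting series is LRD. The proof writes $S_n-\EE S_n$ as a
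sum with variance $O(n)$ plus a coboundary $Y_0-Y_n$, where $(Y_n)$ is
stationary. The coboundary carries the excess variance but is bounded in
probability.
\end{rem}

\section{A Second Phase Transition}\label{sec:phase}

Theorem \ref{thm:clt} shows that a large variance does not rule out
\eqref{eq:clt}. Necessary conditions must therefore be extracted from the law of
$S_n$. A very weak property will be enough.

\begin{definition}\label{def:conc}
We call $(S_n)$ \emph{concentrated} if there are $K_0,p_0>0$ and real numbers
$c_n$ such that $\PP(|S_n-c_n|\le K_0\sqrt n)\ge p_0$ for infinitely many $n$.
\end{definition}

\begin{prop}\label{prop:nec}
\begin{enumerate}[(a)]
\item If $(S_n)$ is concentrated and $X$ is dissipative, then
\[
\int\Psi(f)^2\,\mu_0(\mathrm df)<\infty\qquad\text{and}\qquad
\iint\Psi(f\wedge f')^2\,\mu_0(\mathrm df)\mu(\mathrm df')<\infty .
\]
\item Let $(S_n)$ be concentrated, $\chi_t\to0$ and $V_n\le n^{2\zeta+o(1)}$ for
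some $\zeta\in[1/2,1)$. Then $\mu$-a.e.\ $f$ satisfies $\sum_tf_t^z<\infty$ for
all $z>\zeta$. In particular, $X$ is dissipative.
\item If $G(1)\ne0$ and $(S_n-c_n)/\sqrt n$ is tight for some real $c_n$, then
$X$ is dissipative.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix \ref{app:nec}.
\end{proof}

The zeros of $G$ enter through the following lemma. For a summable sequence
$b\geq0$, let $\zeta(b)=\inf\{z>0:\sum_tb_t^z<\infty\}$.

\begin{lemma}\label{lem:landau}
If $(S_n)$ is concentrated and $X$ is dissipative, then $\Lambda$-a.e.\ $b$
satisfies $\zeta(b)\le1/2$ or $G(\zeta(b))=0$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:nec}(a), $\int_0^\infty\Psi(rb)^2r^{-2}\dd r<\infty$ for
$\Lambda$-a.e.\ $b$. Fix such a summable $b$. For $\operatorname{Re}z>\zeta(b)$,
\eqref{eq:mellin} and Fubini's theorem give
\[
G(z)\sum_tb_t^z=z\int_0^\infty\Psi(rb)\,r^{-z-1}\dd r .
\]
The right-hand side is holomorphic on $\operatorname{Re}z>1/2$. To see this, use
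the Cauchy--Schwarz inequality for $r\ge1$, and for $r\le1$ use
$|\Psi(rb)|\le C_p\,r^p\sum_tb_t$, which holds for every $p\ge1$. If
$\zeta(b)>1/2$ and $G(\zeta(b))\neq0$, then $\sum_tb_t^z$ therefore extends
holomorphically to a neighbourhood of $\zeta(b)$. This contradicts Landau's
theorem, by which the Laplace transform of a positive measure on $[0,\infty)$ is
singular at its abscissa of convergence \cite[Chapter II, Theorem 5b]{Wid}.
\end{proof}

A zero of $G$ can thus cancel the effect of single atoms. The effect of pairs of
atoms can only be reduced by logarithmic factors, and this produces the second
transition.

\begin{thm}\label{thm:second}
Assume one of the following.
\begin{enumerate}[(i)]
\item $G(1)\ne0$, and $(S_n-c_n)/\sqrt n$ is tight for some real $c_n$.
\item $(S_n)$ is concentrated, and $X$ is dissipative or satisfies
$\chi_t=O(t^{-\varepsilon})$ for some $\varepsilon>0$.
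\end{enumerate}
Then $X$ is dissipative and
\begin{equation}\label{eq:square}
\sum_{t=1}^n\chi_t^2=O\big((\log n)^{2m(1)}\big).
\end{equation}
In particular, $\sum_t\chi_t^2<\infty$ if $G(1)\neq0$. Furthermore, under (i) or
(ii), $X$ is SRD whenever $G$ has no zero in $[1/2,3/4]$.
\end{thm}

\begin{proof}
In either case $(S_n)$ is concentrated, and $X$ is dissipative by Proposition
\ref{prop:nec}(b) or (c). Put $m=m(1)$. Write $f=rb$ and $f'=r\rho W$. Then
$\mu_0\otimes\mu$ becomes
$r^{-3}\dd r\,\rho^{-2}\dd\rho\,\Lambda(\mathrm db)\,\PP_W(\mathrm dW)$, and
$f\wedge f'=r(b\wedge\rho W)$. The sequence $b\wedge\rho W$ is summable, so Lemma
\ref{lem:mellin}(a) applies to it with $\sigma=1$. Together with \eqref{eq:mt}
and Proposition \ref{prop:nec}(a), this gives
\[
\int_{\{f_0\wedge f_0'>1\}}
\frac{N(f\wedge f')}{(1+\log N(f\wedge f'))^{2m}}\dd\mu^2
\le C\iint\Psi(f\wedge f')^2\,\mu_0(\mathrm df)\mu(\mathrm df')<\infty .
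\]
Now \eqref{eq:square} follows, because
\[
\sum_{t=1}^n\chi_t^2=\int_{\{f_0\wedge f_0'>1\}}N_n(f\wedge f')\dd\mu^2
\qquad\text{and}\qquad
N_n\le N\wedge n\le C\,\frac{(1+\log n)^{2m}\,N}{(1+\log N)^{2m}} .
\]

By \eqref{eq:square} and the Cauchy--Schwarz inequality, $V_n\le n^{3/2+o(1)}$.
Hence $\zeta(b)\le3/4$ for $\Lambda$-a.e.\ $b$, by Proposition
\ref{prop:nec}(b). If $G$ has no zero in $[1/2,3/4]$, Lemma \ref{lem:landau}
improves this to $\zeta(b)\le1/2$. Lemma \ref{lem:mellin}(a) then applies with
$\sigma=1/2$ and $m(1/2)=0$, and we obtain
\[
\sum_{t\in\ZZ}\chi_t=\int N^2\dd\mu_0\le C\int\Psi^2\dd\mu_0<\infty . \qedhere
\]
\end{proof}

Combining Theorems \ref{thm:clt} and \ref{thm:second} with Remark
\ref{rem:beta}, we can tell which statistics have their phase transition exactly
at the boundary between SRD and LRD.

\begin{cor}\label{cor:iff}
Let $G(3/4)G(1)\ne0$. Then the following are equivalent.
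\begin{enumerate}[(i)]
\item For every stationary max-stable series $X$, \eqref{eq:clt} holds if and
only if $X$ is SRD.
\item $G$ has no zero in $[1/2,3/4]$.
\end{enumerate}
\end{cor}

We now turn to power-law decay, the LRD setting considered in \cite{OR}.

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$, and let $g$ be bounded, measurable and not a.e.\ constant.
\begin{enumerate}[(a)]
\item Suppose that $\delta<1/2$, or that $G$ has no zero in
$\big[\frac1{1+\delta},1-\frac\delta2\big]$. Then every stationary max-stable
series with $\chi_t\asymp t^{-\delta}$ satisfies
\[
\lim_{n\to\infty}\ \sup_{x\in\mathbb R}\ \PP\big(|S_n-x|\le K\sqrt n\big)=0
\qquad\text{for all }K>0 .
\]
\item Suppose that $\delta>1/2$ and that $G$ has a zero in
$\big[\frac1{1+\delta},1-\frac\delta2\big)$. Then there is a stationary
max-stable series with $\chi_t\sim Ct^{-\delta}$ for which \eqref{eq:clt} holds,
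although $\Var S_n=n^{2-\delta+o(1)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(b) Let $z_0$ be the zero and put $\beta=(1-\delta)/(2z_0-1)$. The condition
$z_0<1-\delta/2$ means $\beta>1$, and $z_0\ge1/(1+\delta)$ means
$\beta\le1/z_0$. So Theorem \ref{thm:clt}(b) and Proposition \ref{prop:var}
apply.

(a) If the assertion fails, then $(S_n)$ is concentrated. By Theorem
\ref{thm:second}, $X$ is dissipative and $\delta\ge1/2$. It remains to reach a
contradiction when $G$ has no zero in the stated interval. In that case, choose
$\sigma\in(\frac12,\frac1{1+\delta})$ such that $G$ has no zero in
$[\sigma,1-\delta/2]$. Since $V_n\asymp n^{2-\delta}$, Proposition
\ref{prop:nec}(b) gives $\zeta(b)\le1-\delta/2$. Lemma \ref{lem:landau} then
gives $\zeta(b)<\sigma$ for $\Lambda$-a.e.\ $b$. By Lemma \ref{lem:mellin}(b),
$N(rb)\le Q(b)r^\sigma$ with $Q\geq1$ and
$\int Q^2\dd\Lambda\le C\int\Psi^2\dd\mu_0<\infty$. Using \eqref{eq:mt},
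\[
\sum_{t=1}^n\chi_t\le\int N\,(N\wedge n)\dd\mu_0
\le\iint\min\{Q^2r^{2\sigma},\,nQr^\sigma\}\frac{\mathrm dr}{r^2}\dd\Lambda
=C\,n^{2-1/\sigma}\int Q^{1/\sigma}\dd\Lambda .
\]
The last integral is finite because $1/\sigma<2$. Hence
$1-\delta\le2-1/\sigma$, which contradicts $\sigma<1/(1+\delta)$.
\end{proof}

\begin{rem}
\begin{enumerate}[(a)]
\item If $g$ is monotone, then $\psi$ has constant sign and $G$ has no positive
zero. Thus $(S_n-c_n)/\sqrt n$ is tight for some $c_n$ if and only if $X$ is SRD.
For exceedances of a fixed level, this is a distributional counterpart of the
variance criterion in \cite{OR}.
\item For a histogram cell $g=\one_{(u,w]}$ we have
$G(z)=u^{-z}F(u)-w^{-z}F(w)$. Its only real zero is
\[
z_0=\frac{1/u-1/w}{\log(w/u)} .
\]
This is about $0.41$ for $(2,3]$ and $0.72$ for $(1,2]$, which explains the
example in the introduction. All positive values of $z_0$ occur. Hence, for each
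$\delta\in(1/2,1)$, some cell hides the memory of some series with
$\chi_t\sim Ct^{-\delta}$, and the critical exponent $1/2$ is sharp.
\item Theorem \ref{thm:main} does not decide two boundary cases. One is that
$\delta>1/2$ and $1-\delta/2$ is the only zero in the closed interval. The other
is that $\delta=1/2$ and this interval contains a zero; here Theorem
\ref{thm:second} still gives the conclusion of (a) unless $G(1)=0$. We also do
not know whether the condition $G(1)\ne0$ can be removed from Theorem
\ref{thm:second}(i).
\end{enumerate}
\end{rem}

\appendix

\section{Auxiliary Lemmas}

The first lemma bounds the terms of the chaos expansion by tail dependence
coefficients.

\begin{lemma}\label{lem:cov}
There is an absolute constant $C$ such that, for $j\in\{1,2\}$,
$x,y\in[0,\infty]$ and $s,t\in\ZZ$,
\[
\sum_{k\ge j}\frac1{k!}\int F\Big(x\wedge\min_{i\le k}f^i_s\Big)
F\Big(y\wedge\min_{i\le k}f^i_t\Big)\dd\mu^k
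\le C\,\omega(x)\omega(y)\,\chi_{t-s}^{\,j}.
\]
\end{lemma}

\begin{proof}
Let $\lambda(u,w)=\mu(f_s>1/u,\,f_t>1/w)$. Then $\lambda\le u\wedge w$ and, by
homogeneity, $\lambda\le(u\vee w)\chi_{t-s}$. Since
$F(x\wedge a)=\int_{1/x}^\infty\one\{a>1/u\}e^{-u}\dd u$, the left-hand side
equals
\[
\int_{1/y}^\infty\int_{1/x}^\infty\sum_{k\ge j}\frac{\lambda(u,w)^k}{k!}\,
e^{-u-w}\dd u\dd w .
\]
The integrand is at most
$\lambda^je^{\lambda-u-w}\le\chi_{t-s}^j(u\vee w)^je^{-(u\vee w)}
\le C\chi_{t-s}^je^{-(u+w)/4}$.
\end{proof}

The second lemma is deterministic. It limits the cancellation in $\Psi(rb)$ as
the height $r$ varies.

\begin{lemma}\label{lem:mellin}
Let $\sigma>0$ and $m=m(\sigma)$. The following hold for nonnegative sequences
$b$, with constants depending only on $g$ and $\sigma$.
\begin{enumerate}[(a)]
\item If $\sum_tb_t^z<\infty$ for all $z>\sigma$, then
\[
\int_0^\infty\frac{N(rb)^2}{(1+\log_+N(rb))^{2m}}\,\frac{\mathrm dr}{r^{2\sigma+1}}
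\le C\int_0^\infty\Psi(rb)^2\,\frac{\mathrm dr}{r^{2\sigma+1}} .
\]
\item Let $m=0$, $\max_tb_t=1$ and $\sum_tb_t^\sigma<\infty$. There are $Q,R\ge1$,
measurable in $b$, such that $N(rb)\le Qr^\sigma$ for all $r>0$, and
\[
c\,QR^\sigma\le|\Psi(rb)|\le\Omega(rb)\le C\,QR^\sigma
\]
for all $r$ in a set $I(b)$ with $\int_{I(b)}r^{-2}\dd r\ge c/R$. In particular,
$Q^2R^{2\sigma-1}\le C\int_0^\infty\Psi(rb)^2r^{-2}\dd r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, we may assume $\max_tb_t=1$ in (a) as well. Let $\nu$ be the measure
on $[0,\infty)$ that places mass $b_t^\sigma$ at $-\log b_t$ for each $t$ with
$b_t>0$. Put
\[
\phi_0(y)=e^{-\sigma y}\psi(e^y),\qquad
P(y)=e^{-\sigma y}\Psi(e^yb)=\nu*\phi_0(y),\qquad
M(y)=e^{-\sigma y}N(e^yb).
\]
The integral on the right-hand side of (a) is $\|P\|_2^2$.

We have $|\phi_0(y)|\le e^{-\sigma y}\omega(e^y)\le Ce^{-\sigma|y|}$. By
\eqref{eq:mellin}, $\int\phi_0(y)e^{-wy}\dd y=G(\sigma+w)/(\sigma+w)$, which has
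a zero of order $m$ at $w=0$. By induction, the primitives
$\phi_j(y)=\int_{-\infty}^y\phi_{j-1}$, $1\le j\le m$, therefore satisfy
$|\phi_j(y)|\le Ce^{-\sigma|y|}$, and $\gamma:=\int\phi_m\neq0$. Replacing $g$ by
$1-g$ if necessary, we assume $\gamma>0$.

Choose $\varepsilon\in(0,\sigma)$ with
$\int|\phi_m(y)|(e^{\varepsilon|y|}-1)\dd y\le\gamma/2$, and let
$\kappa(y)=e^{-\varepsilon|y|}$. From
$|\kappa(y-y')/\kappa(y)-1|\le e^{\varepsilon|y'|}-1$ we get
$|\phi_m*\kappa-\gamma\kappa|\le\gamma\kappa/2$ and $|\phi_j|*\kappa\le C\kappa$.
The function $U=\nu*\kappa$ is finite since
$\sum_tb_t^{\sigma+\varepsilon}<\infty$, and $U(0)\ge1$. With
$T=\nu*\phi_m*\kappa$, we obtain
\begin{equation}\label{eq:UT}
M\le U,\qquad \frac\gamma2\,U\le T\le\frac{3\gamma}2\,U,\qquad
|T^{(j)}|\le CU\quad(j\le m),\qquad T^{(m)}=P*\kappa .
\end{equation}
In particular, $\|T^{(m)}\|_2\le C\|P\|_2$ by Young's inequality.

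(a) For $m=0$ the claim is immediate from \eqref{eq:UT}. Let $m\ge1$. As $\nu$
lives on $[0,\infty)$, we have $U(y)=U(0)e^{\varepsilon y}$ for $y\le0$. Fix $h$
with $3\cdot2^me^{-\varepsilon h}\le1/2$. Then
\[
\frac\gamma4\,U(0)\le\sum_{j=0}^m(-1)^j\binom mjT(-jh)
=\int_{[0,h]^m}T^{(m)}(-y_1-\dots-y_m)\dd y\le h^{m-1/2}\|T^{(m)}\|_2 .
\]
Thus $1\le U(0)\le C\|P\|_2$. Taylor's formula at $0$ and \eqref{eq:UT} give, for
$y>0$,
\[
\frac{T(y)}{(1+y)^m}\le\frac{CU(0)}{1+y}+\frac1y\int_0^y|T^{(m)}| .
\]
By Hardy's inequality, $\int_0^\infty M(y)^2(1+y)^{-2m}\dd y\le C\|P\|_2^2$.

The left-hand side of (a) equals
$\int_0^\infty M(y)^2(1+\log_+N(e^yb))^{-2m}\dd y$. Where
$N(e^yb)\ge e^{\sigma y/2}$, the integrand is at most $CM(y)^2(1+y)^{-2m}$.
Elsewhere it is at most $e^{-\sigma y}$, whose integral is
$1/\sigma\le C\|P\|_2^2$. This proves (a).

(b) Now $\nu$ is finite. So $U$ is continuous, vanishes at $\pm\infty$ and
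increases strictly on $(-\infty,0]$. Let $Q=\max U\ge1$, let $y_*\ge0$ be the
smallest maximizer, and put $R=e^{y_*}$. Then $M\le Q$, which is the bound on
$N$. Moreover,
\[
|P(y)|\le e^{-\sigma y}\Omega(e^yb)\le C_1U(y)\le C_1Q,\qquad
\int P(y)\kappa(y_*-y)\dd y=T(y_*)\ge\gamma Q/2 .
\]
For a large constant $L$ and a small constant $c_1>0$, we may discard the sets
$\{|y-y_*|>L\}$ and $\{|P|<c_1Q\}$ from the last integral at a cost of at most
$\gamma Q/8$ each. The remaining set $J$ thus has Lebesgue measure at least
$\gamma/(4C_1)$. The set $I(b)=\{e^y:y\in J\}$ has the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

In both parts, $\eta$ is the superposition of independent Poisson processes
$\eta_s$, $s\in\ZZ$, with $\eta_s$ distributed as $\tau^s\eta_0$. We regard $s$
as a label attached to the atoms of $\eta_s$. This does not change the kernels
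\eqref{eq:kernel}.

\medskip\noindent\textbf{A common approximation.}
Let $j\in\{1,2\}$ be such that $\sum_t\chi_t^j<\infty$. Let $\rho_t$ be the sum of
the terms of order $k\ge j$ in the chaos expansion of $g(X_t)$, and let
$\rho_t^\ell=\EE[\rho_t\mid\eta_s,\,|s-t|\le\ell]$. The kernels of
$\rho_t-\rho_t^\ell$ are those of $\rho_t$, multiplied by the indicator that some
label lies outside $[t-\ell,t+\ell]$. By Lemma \ref{lem:cov},
\[
|\Cov(\rho_0-\rho_0^\ell,\,\rho_t-\rho_t^\ell)|\le C\chi_t^j .
\]
For fixed $t$, this covariance tends to $0$ as $\ell\to\infty$. By dominated
convergence,
\begin{equation}\label{eq:approx}
\lim_{\ell\to\infty}\ \sup_n\ \frac1n\Var\sum_{t=1}^n(\rho_t-\rho_t^\ell)=0 .
\end{equation}
Let $\xi_t$ be a fixed centred square integrable function of $\tau^{-t}\eta_t$,
and put $S_n'=\sum_{t=1}^n(\xi_t+\rho_t)$. The sequence $(\xi_t+\rho_t^\ell)_t$
is stationary and $2\ell$-dependent. Its partial sums therefore obey the central
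limit theorem, with some asymptotic variance $v_\ell^2$
\cite[Theorem 6.4.2]{BD}. By \eqref{eq:approx}, the limits $\lim_\ell v_\ell^2$
and $\lim_nn^{-1}\Var S_n'$ exist and have the same finite value $v^2$, and
\begin{equation}\label{eq:cltprime}
S_n'/\sqrt n\stackrel{d}{\longrightarrow}\mathcal N(0,v^2).
\end{equation}

\medskip\noindent\textbf{Part (a).}
The series is dissipative. Let $\eta_s$ consist of the atoms whose first maximum
is at $s$, and take $j=1$ and $\xi_t=0$. Then $S_n'=S_n-\EE S_n$, and $v^2>0$ by
Proposition \ref{prop:var}.

\medskip\noindent\textbf{Part (b): the series.}
Put $a=\beta z_0\in(0,1]$ and $q_i=i^a-(i-1)^a\in(0,1]$. Let $A_i=0$ for
$i\le1$. Independently for $i\ge2$, let $A_i=U_i^{-1/z_0}$ with probability $q_i$
and $A_i=0$ otherwise, where $U_i$ is uniform on $((i-1)^a,i^a]$. Then
$A_i\le(i-1)^{-\beta}$ for $i\geq2$, and $A\neq0$ almost surely. For functions
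$\varphi$ with $\varphi(0)=0$,
\begin{equation}\label{eq:occ}
\sum_i\EE\varphi(A_i)=\int_1^\infty\varphi(u^{-1/z_0})\dd u .
\end{equation}
In particular, $c_0\sum_i\EE A_i=1$ for $c_0=1/z_0-1$. Let $\eta_s$ have the atoms
$r\tau^sA$, where $(r,A)$ runs through a Poisson process with intensity
$c_0r^{-2}\dd r\otimes\PP_A$. This defines a stationary dissipative max-stable
series with unit Fr\'echet margins.

The nonzero entries of $A$ decrease, so
$A_i\wedge A_{i+t}=\one\{A_i>0\}A_{i+t}$ for $t\ge1$. Since
$q_i\sim ai^{a-1}$, $\EE A_i\sim ai^{a-1-\beta}$ and $2a-1-\beta=-\delta<0$,
\[
\chi_t=c_0\sum_{i\ge2}q_i\,\EE A_{i+t}
\sim c_0a^2\,t^{-\delta}\int_0^\infty x^{a-1}(1+x)^{a-1-\beta}\dd x .
\]
As $\delta>1/2$, we may take $j=2$ above.

\medskip\noindent\textbf{Part (b): the first chaos.}
By \eqref{eq:mellin}, $\int_0^\infty\psi(ru^{-1/z_0})\dd u=r^{z_0}G(z_0)=0$. This
is the only place where the zero is used. Together with \eqref{eq:occ}, it gives
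\[
|\EE\Psi(rA)|=\Big|\int_0^1\psi(ru^{-1/z_0})\dd u\Big|\le1 .
\]
Let $e(r)=\sum_i\EE F(rA_i)$. Then $|\EE\Psi(rA)|\le e(r)$, and
$\Var\Psi(rA)\le e(r)$ by independence. Hence $\EE\Psi(rA)^2\le2e(r)$. Also
$c_0\int e(r)r^{-2}\dd r=\int F(x)x^{-2}\dd x=1$. Consequently, the variables
\[
\xi_s=\sum_{f\in\eta_s}\Psi(f)-G(1)
\]
are centred, lie in the first chaos and have variance
$c_0\int\EE\Psi(rA)^2r^{-2}\dd r\le2$. This variance is positive by Lemma
\ref{lem:mellin}(a) with $\sigma=1$. So \eqref{eq:cltprime} holds, and
$v^2\ge\Var\xi_0>0$ by orthogonality of the chaoses.

Finally, define
\[
Y_n=\sum_{s\le n}\ \sum_{f\in\eta_s}\ \sum_{t>n}\psi(f_t).
\]
To see that this converges absolutely, choose $p>1$ with $\beta-1/p>1$. For
$i\ge0$ we have $\sum_{t>i}F(rA_t)\le Cr^p(1+i)^{1-\beta p}$, and
\[
\sum_{i\ge0}\int_0^\infty\min\{1,\,r^p(1+i)^{1-\beta p}\}\frac{\mathrm dr}{r^2}
=C\sum_{i\ge0}(1+i)^{1/p-\beta}<\infty .
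\]
By Campbell's theorem, $(Y_n)$ is a stationary sequence of almost surely finite
random variables. The first chaos term of $g(X_t)$ is
$\sum_{f\in\eta}\psi(f_t)-G(1)$, and the atoms of $\eta_s$ vanish at all times
$t\le s$. Rearranging the sums therefore gives
\[
S_n-\EE S_n=S_n'+Y_0-Y_n .
\]
Since $(Y_0-Y_n)/\sqrt n\to0$ in probability, \eqref{eq:clt} follows from
\eqref{eq:cltprime}. \qed

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}

We apply \eqref{eq:fock} to a bounded function of $S_n$, which is insensitive to
rare large values. Bounding fluctuations from below by perturbing the underlying
randomness is a familiar idea; see \cite{Cha}.

In parts (a) and (b), $n$ runs through the infinite set from Definition
\ref{def:conc}. We write $Z_n=(S_n-c_n)/\sqrt n$, $h=\arctan$ and $H_n=h(Z_n)$.
Since $\Var H_n\le3$, \eqref{eq:fock} yields
\begin{equation}\label{eq:bessel}
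\int(\EE D_fH_n)^2\dd\mu\le3,\qquad\int(\EE D^2_{f,f'}H_n)^2\dd\mu^2\le6 .
\end{equation}

\medskip\noindent\textbf{Part (a).}
For a summable sequence $f\ge0$, put
$L_n(f)=n^{-1/2}\sum_{j=1}^n\EE D_{\tau^jf}H_n$. We claim that
\begin{equation}\label{eq:lin}
L_n(f)=\Psi(f)\,\EE h'(Z_n)+o(1).
\end{equation}
The sequence $\Delta_j=\sum_{t\in\ZZ}[g(X_t\vee f_{t-j})-g(X_t)]$ is stationary,
ergodic and integrable, with mean $\Psi(f)$. So
$n^{-1}\sum_{j=1}^n\Delta_j\to\Psi(f)$ in $L^1$. Furthermore,
\[
\frac1n\sum_{j=1}^n\EE|D_{\tau^jf}S_n-\Delta_j|
\le\frac1n\sum_{j=1}^n\ \sum_{t\notin[1,n]}F(f_{t-j})\longrightarrow0 .
\]
Since $0<h'\le1$ and $|h''|\le1$,
\[
\big|\sqrt n\,D_{\tau^jf}H_n-h'(Z_n)\Delta_j\big|
\le|D_{\tau^jf}S_n-\Delta_j|+\min\{|\Delta_j|,\ \Delta_j^2/\sqrt n\}.
\]
Averaging over $j$ and taking expectations proves \eqref{eq:lin}.

Note that $D^2_{f,f'}=D_{f\vee f'}-D_f-D_{f'}$ and that $\mu$ is the sum of the
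shifts of $\mu_0$. The Cauchy--Schwarz inequality and \eqref{eq:bessel} thus give
\[
\int L_n(f)^2\,\mu_0(\mathrm df)\le3,\qquad
\iint\big(L_n(f\vee f')-L_n(f)-L_n(f')\big)^2\mu_0(\mathrm df)\mu(\mathrm df')\le6 .
\]
We have $\EE h'(Z_n)\ge p_0/(1+K_0^2)$ and
$\Psi(f\vee f')-\Psi(f)-\Psi(f')=-\Psi(f\wedge f')$. Both assertions now follow
from \eqref{eq:lin} and Fatou's lemma.

\medskip\noindent\textbf{Part (b).}
Fix $z\in(\zeta,1]$ and choose $\sigma\in(\zeta,z)$ with $G(\sigma)\ne0$. Then
$\sigma\in(1/2,1)$ and $V_n=o(n^{2\sigma})$.

\emph{Step 1: atoms with a nearly deterministic effect.} We show that there are
$\varepsilon_0,c>0$, depending only on $K_0$ and $p_0$, such that
\begin{equation}\label{eq:good}
\EE|D_fS_n-\Psi_n(f)|\le\varepsilon_0|\Psi_n(f)|
\quad\Longrightarrow\quad
|\EE D_fH_n|\ge c\min\{|\Psi_n(f)|/\sqrt n,\ 1\}.
\end{equation}
By symmetry, let $x=\Psi_n(f)/\sqrt n>0$. Put $\Delta=D_fS_n/\sqrt n$. If
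$\varepsilon_0\le p_0/4$, the event $\{|Z_n|\le K_0,\ \Delta\ge x/2\}$ has
probability at least $p_0/2$. On this event, $D_fH_n\ge c_2(x\wedge1)$ with
$c_2>0$ depending only on $K_0$. The increment $D_fH_n$ is negative only if
$\Delta<0$, and in that case
\[
|D_fH_n|\le|\Delta|\wedge\pi\le\pi\,(x\wedge1)\,|\Delta-x|/x .
\]
Hence $\EE D_fH_n\ge(c_2p_0/2-\pi\varepsilon_0)(x\wedge1)$, which proves
\eqref{eq:good}.

Next, apply \eqref{eq:fock} to $D_fS_n$. By \eqref{eq:kernel} and Lemma
\ref{lem:cov}, for every $\ell\geq1$,
\begin{equation}\label{eq:varD}
\Var D_fS_n\le C\sum_{s,t=1}^n\omega(f_s)\omega(f_t)\chi_{t-s}
\le C\,\Omega_n(f)\Big(2\ell+1+\Omega_n(f)\sup_{t>\ell}\chi_t\Big).
\end{equation}

\emph{Step 2: shapes in the observation window.} Write $(f_1,\dots,f_n)=rb$ with
$\max_tb_t=1$, ignoring atoms that vanish on $[1,n]$. In these coordinates $\mu$
becomes $r^{-2}\dd r\otimes\Lambda_n(\mathrm db)$, where $\Lambda_n$ has mass
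$\mu(\max_{1\le t\le n}f_t>1)\le n$. Take $Q$, $R$ and $I(b)$ from Lemma
\ref{lem:mellin}(b). For $r\in I(b)$, we have
$cQ\le\Omega_n(f)\le C|\Psi_n(f)|$. By \eqref{eq:varD} and $\chi_t\to0$, there is
a $K_1$, independent of $n$, such that the premise of \eqref{eq:good} holds
whenever $Q\ge K_1$ and $r\in I(b)$. So \eqref{eq:bessel} implies
\begin{equation}\label{eq:trunc}
\int_{\{Q\ge K_1\}}\min\{Q^2R^{2\sigma},\,n\}\,R^{-1}\dd\Lambda_n\le Cn .
\end{equation}
Lemma \ref{lem:mellin}(b) and Proposition \ref{prop:var} also give
\[
\int Q^2R^{2\sigma-1}\dd\Lambda_n\le C\int\Psi_n^2\dd\mu\le CV_n .
\]

Let $K\ge K_1$, and split $\{Q\ge K\}$ into the set $B_1$ where
$Q^2R^{2\sigma}\le n$ and the remainder $B_2$. On $B_1$ we use
$Q\le Q^2R^{2\sigma-1}/K$ and \eqref{eq:trunc} to get
$\int_{B_1}Q\dd\Lambda_n\le Cn/K$. On $B_2$, \eqref{eq:trunc} gives
$\int_{B_2}R^{-1}\dd\Lambda_n\le C$. By H\"older's inequality,
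\[
\int_{B_2}Q\dd\Lambda_n\le\int_{B_2}Q^{1/\sigma}\dd\Lambda_n
\le\Big(\int Q^2R^{2\sigma-1}\dd\Lambda_n\Big)^{\frac1{2\sigma}}
\Big(\int_{B_2}R^{-1}\dd\Lambda_n\Big)^{1-\frac1{2\sigma}}
\le CV_n^{\frac1{2\sigma}}=o(n).
\]
Altogether, with $C$ independent of $K$,
\begin{equation}\label{eq:ui}
\limsup_n\frac1n\int_{\{Q\ge K\}}Q\dd\Lambda_n\le\frac CK .
\end{equation}

\emph{Step 3: conclusion.} We have $N(rb)\le Qr^\sigma\one\{r>1\}$. Therefore
\[
\int_0^\infty N(rb)\frac{\mathrm dr}{r^2}\le CQ
\qquad\text{and}\qquad
\sum_tb_t^z=z\int_0^\infty N(rb)\frac{\mathrm dr}{r^{z+1}}\le CQ .
\]
If $\sum_{s=1}^nf_s^z>x$ and $Q<K$, it follows that $r>(x/(CK))^{1/z}$. Hence
\[
\sum_{t=1}^n\mu\Big(f_t>1,\ \sum_{s=1}^nf_s^z>x\Big)
\le C\int_{\{Q\ge K\}}Q\dd\Lambda_n
+nK\int_{(x/(CK))^{1/z}}^\infty r^{\sigma-2}\dd r .
\]
For every $\ell$, at least $n-2\ell$ terms on the left are bounded below by
$\mu(f_0>1,\sum_{|s|\le\ell}f_s^z>x)$. Divide by $n$, use \eqref{eq:ui}, and let
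$n$, $\ell$, $x$ and $K$ tend to infinity in this order. We obtain
$\mu(f_0>1,\ \sum_sf_s^z=\infty)=0$. By homogeneity and shift invariance,
$\sum_sf_s^z<\infty$ for $\mu$-a.e.\ $f$. It remains to let $z$ decrease to
$\zeta$ along a sequence.

\medskip\noindent\textbf{Part (c).}
Let $B$ be the set of sequences that do not tend to $0$ as $|t|\to\infty$. It is
invariant under shifts and scaling, so it suffices to show that
$\vartheta:=\mu(B\cap\{f_0>1\})$ vanishes. Fix $x>0$ and put
$B_n=B\cap\{\max_{1\le t\le n}f_t>x\}$.

First, $\mu(B_n)=o(n)$. This fact goes back to \cite{Sam04}, and we include a
short argument. Decomposing $B_n$ according to the last exceedance of $x$ shows
that $\mu(B_n)/n\to\mu(B\cap E)$, where $E=\{f_0>x\ge\sup_{t\ge1}f_t\}$. The
shifts of $E$ are disjoint, so $\int_EN(f/y)\dd\mu\le\mu(f_0>y)<\infty$ for all
$y>0$. Hence $\mu(B\cap E)=0$.

Next, $\int_B\Psi_n\dd\mu=n\vartheta G(1)$ by homogeneity and \eqref{eq:mellin},
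while $\int_{B\setminus B_n}|\Psi_n|\dd\mu\le n\int_0^xF(y)y^{-2}\dd y=nF(x)$.
Thus
\begin{equation}\label{eq:c1}
\Big|\int_{B_n}\EE D_fS_n\dd\mu\Big|\ge n\big(\vartheta|G(1)|-F(x)\big).
\end{equation}
Let $\widetilde H_n$ be $S_n-c_n$ truncated at $\pm K\sqrt n$. By \eqref{eq:fock}
and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:c2}
\Big|\int_{B_n}\EE D_f\widetilde H_n\dd\mu\Big|\le K\sqrt{n\,\mu(B_n)}=o(n).
\end{equation}

To compare the two integrals, let $J_n(X)=\one\{|S_n-c_n|>K\sqrt n\}$. The
identity minus the truncation map is $1$-Lipschitz and vanishes on
$[-K\sqrt n,K\sqrt n]$. Therefore
\[
|D_fS_n-D_f\widetilde H_n|
\le\big(J_n(X)+J_n(X\vee f)\big)\sum_{t=1}^n\one\{f_t>X_t\}.
\]
For each $t$, we have
$\EE\int J_n(X)\one\{f_t>X_t\}\dd\mu=\EE[J_n/X_t]\le(2\,\EE J_n)^{1/2}$.
At most one atom of $\eta$ is strictly larger than all others at time $t$. So the
Mecke equation \cite[Theorem 4.1]{LP} gives
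\[
\EE\int J_n(X\vee f)\one\{f_t>X_t\}\dd\mu
=\EE\Big[J_n(X)\sum_{f\in\eta}
\one\Big\{f_t>\max_{f'\in\eta\setminus\{f\}}f'_t\Big\}\Big]\le\EE J_n .
\]
Combining these bounds with \eqref{eq:c1} and \eqref{eq:c2}, we arrive at
\[
\vartheta\,|G(1)|\le F(x)+3\limsup_{n\to\infty}
\PP\big(|S_n-c_n|>K\sqrt n\big)^{1/2}.
\]
By tightness, the right-hand side tends to $0$ as $K\to\infty$ and $x\to0$. Since
$G(1)\ne0$, we conclude that $\vartheta=0$. \qed

\end{document}
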